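# A Short Proof of Identifiability under Geometric Inductive Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability asks whether the data determine a generative model up to harmless changes of its latent variables. Pan, Niu, and Zhang introduced two geometric conditions on a decoder, the α-structure and the β-structure. Their main result is that, under either condition, the data manifold determines the decoder up to permuting and reparametrizing the latent dimensions. In this paper we give a short, self-contained proof. The transition map between two such decoders permutes the facets of the latent cube, and one weighted estimate then shows that its Jacobian is diagonal after a permutation. The proof uses only calculus, treats both structures and all dimensions at once, and needs only two continuous derivatives.

## 1 Introduction

A representation is disentangled when its coordinates track separate generative factors of the data. Unlabelled data cannot single out such a representation unless both the data and the model are restricted (Locatello et al. 2019). Restrictions that have been studied include conformal or orthogonal Jacobians (Buchholz, Besserve, and Schölkopf 2022; Simon, Frossard, and De Vleeschouwer 2026) and additivity (Lachapelle et al. 2023).

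Pan, Niu, and Zhang (2023) proposed a restriction from Riemannian geometry. The latent space is a closed cube, and each coordinate vector field of the decoder is parallel along the other coordinate directions. Their main theorem, β-identifiability, says that such a decoder is essentially determined by its image.

We prove this theorem by following a single quantity, the size of the off-diagonal part of the Jacobian of the transition map. Each off-diagonal entry vanishes on a facet of the cube, and its derivative across that facet is bounded by a multiple of the largest off-diagonal entry. This forces all these entries to vanish. We use no induction on faces, no normalization of coordinate curves, no uniqueness theorem for differential equations, and no result of the original paper.

Sec. 2 states the theorems and Sec. 3 proves them. Sec. 4 credits and compares earlier work, Sec. 5 gives two examples, and Sec. 6 concludes.

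## 2 Geometric Inductive Biases

We recall the setting of Pan, Niu, and Zhang (2023).

**Notations** Let $\mathcal Z\triangleq[0,r]^K$ with $r>0$, and let $e_1,\dots,e_K$ be the standard basis. Superscripts denote coordinates, and $\partial_i\triangleq\partial/\partial z^i$. The *facets* of $\mathcal Z$ are its $2K$ subsets $\{z^i=0\}$ and $\{z^i=r\}$. We write $F_i\triangleq\{z\in\mathcal Z: z^i=0\}$.

A *decoder* is an injective $\mathrm C^2$ map $f$ from an open neighbourhood of $\mathcal Z$ to $\mathbb R^D$ whose Jacobian $J_f$ has rank $K$ on $\mathcal Z$. Its manifold is $\mathcal M\triangleq f(\mathcal Z)$. The rank condition says that $f^{-1}$ is a coordinate chart whose coordinate vectors $\partial_jf$ form a frame field, as the original definitions presuppose.

**Model Identifiability Definition** Two decoders count as the same if they differ only in the order of the latent dimensions and in how each one is parametrized.

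**Definition 1.** *We write $f\sim g$ if $g=f\circ\varphi\circ P$ on $\mathcal Z$, where $P$ is a permutation matrix and $\varphi(z)=(\varphi_1(z^1),\dots,\varphi_K(z^K))$ for bijections $\varphi_j$ of $[0,r]$.*

**Definition 2** (model identifiability)**.** *A set of decoders is identifiable if $f\sim g$ for any two of its members.*

### 2.1 α-Structure

**Definition 3** (α-structure)**.** *A decoder $f$ is α-related to $\mathcal M=f(\mathcal Z)$ if*
$$\partial_jf(z)=\partial_jf(z^je_j)\qquad\text{for all } z\in\mathcal Z\text{ and all } j.\tag{1}$$

**Theorem 1** (α-identifiability)**.** *For any $\mathcal M$, the set $\Theta^{\mathcal M}_\alpha$ of decoders α-related to $\mathcal M$ is identifiable.*

Intuitively, Eq. (1) says that the coordinate curves in any one direction are translates of each other.

### 2.2 β-Structure

The β-structure replaces translation by parallel transport. Let $\nabla$ be the Levi-Civita connection of $\mathcal M\subset\mathbb R^D$. Thus $\nabla_{\partial_af}\,\partial_bf$ is the orthogonal projection of $\partial_a\partial_bf$ onto the tangent space. Its coefficients are the Christoffel symbols of $f$:
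$$\nabla_{\partial_af}\,\partial_bf=\sum_k\Gamma^k_{ab}\,\partial_kf,\qquad (\Gamma^k_{ab})_{k=1}^K=(J_f^\top J_f)^{-1}J_f^\top\,\partial_a\partial_bf.\tag{2}$$
They are continuous on $\mathcal Z$, and hence bounded.

**Definition 4** (β-structure)**.** *A decoder $f$ is β-related to $\mathcal M=f(\mathcal Z)$ if*
$$\nabla_{\partial_if}\,\partial_jf\equiv0\qquad\text{for all } i\ne j.\tag{3}$$

**Theorem 2** (β-identifiability)**.** *For any $\mathcal M$, the set $\Theta^{\mathcal M}_\beta$ of decoders β-related to $\mathcal M$ is identifiable.*

The original statements assume $\mathrm C^2$ decoders in Thm. 1 and smooth decoders in Thm. 2. We prove Thm. 2 for $\mathrm C^2$ decoders, so that it contains Thm. 1.

## 3 The Proof

*Proof of Thm. 2.* Let $f,g\in\Theta^{\mathcal M}_\beta$ and let $h\triangleq f^{-1}\circ g:\mathcal Z\to\mathcal Z$. As a transition map between charts, $h$ is a $\mathrm C^2$ diffeomorphism up to the boundary (this standard fact is checked in the supplementary below). For $K=1$ we take $\varphi=h$, so assume $K\ge2$.

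**Matching the Facets** The velocities $c'(0)$ of $\mathrm C^1$ curves $c:(-\epsilon,\epsilon)\to\mathcal Z$ with $c(0)=z$ form the space
$$V_z=\operatorname{span}\{e_j:0<z^j<r\},$$
because a coordinate of $c$ that equals $0$ or $r$ at time $0$ has an extremum there. Composing curves with $h$ and $h^{-1}$ gives $\dim V_{h(z)}=\dim V_z$. The connected components of $\{z:\dim V_z=K-1\}$ are the relative interiors of the facets. Hence $h$ permutes these interiors, and therefore the facets.

The $K$ distinct facets $h(F_1),\dots,h(F_K)$ all contain $h(0)$, so no two of them are opposite. Thus there is a permutation $\pi$ such that $h^{\pi(i)}$ is constant on $F_i$. Define $P$ by $Pe_i=e_{\pi(i)}$. We replace $g$ by $g\circ P^{-1}$, which also lies in $\Theta^{\mathcal M}_\beta$, and $h$ by $h\circ P^{-1}$. Now $h^i$ is constant on $F_i$ for every $i$, so
$$\partial_jh^i=0\quad\text{on }F_i\qquad(i\ne j).\tag{4}$$

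**Differentiating Twice** Fix $i\neq j$. The chain rule applied to $g=f\circ h$ gives
$$\partial_i\partial_jg=\sum_k\partial_i\partial_jh^k\,(\partial_kf)(h)+\sum_{a,b}\partial_ih^a\,\partial_jh^b\,(\partial_a\partial_bf)(h).$$
Project this identity onto the tangent space of $\mathcal M$. The left side vanishes by Eq. (3) for $g$, and the terms with $a\ne b$ vanish by Eq. (3) for $f$. Reading off the coefficient of $(\partial_if)(h)$, we obtain
$$\partial_i\partial_jh^i=-\sum_a\Gamma^i_{aa}(h)\,\partial_ih^a\,\partial_jh^a.\tag{5}$$
The index $a$ cannot equal both $i$ and $j$, so *every term on the right contains an off-diagonal entry of $J_h$*. The other factors are bounded on $\mathcal Z$. With $u(z)\triangleq\max_{a\ne b}|\partial_bh^a(z)|$, there is therefore a constant $C>0$ such that
$$|\partial_i\partial_jh^i|\le Cu\quad\text{on }\mathcal Z\qquad\text{for all } i\ne j.\tag{6}$$

**Integrating Once** Put $w(z)\triangleq e^{2C(z^1+\dots+z^K)}$ and $m\triangleq\max_{\mathcal Z}u/w$. Fix $z\in\mathcal Z$ and $i\ne j$, and let $z_t$ be $z$ with its $i$-th coordinate replaced by $t$. Since $z_0\in F_i$, Eqs. (4) and (6) give
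$$|\partial_jh^i(z)|\le C\int_0^{z^i}u(z_t)\,dt\le Cm\int_0^{z^i}w(z_t)\,dt\le\frac m2\,w(z).\tag{7}$$
Dividing by $w(z)$ and maximizing over $z$ and $i\ne j$ yields $m\le m/2$. Hence $u\equiv0$.

It follows that $h(z)=(\varphi_1(z^1),\dots,\varphi_K(z^K))$. Each $\varphi_i$ is a bijection of $[0,r]$, because $h$ is a bijection of $\mathcal Z$. For the original $g$, this says $g=f\circ\varphi\circ P$. ∎

*Proof of Thm. 1.* By Eq. (1), $\partial_i\partial_jf=0$ for $i\ne j$. Hence $\Theta^{\mathcal M}_\alpha\subset\Theta^{\mathcal M}_\beta$, and Thm. 2 applies. ∎

**Other Metrics** The choice of the induced metric is immaterial. For any affine connection on $\mathcal M$, the Leibniz rule gives
$$\nabla_{\partial_ig}\,\partial_jg=\sum_k\Big(\partial_i\partial_jh^k+\sum_{a,b}\Gamma^k_{ab}(h)\,\partial_ih^a\,\partial_jh^b\Big)(\partial_kf)(h),$$
so Eq. (3) again implies Eq. (5). The proof therefore applies to every connection with bounded Christoffel symbols.

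## 4 Related Work

**Connection to the Original Theorems** Thms. 1 and 2 are due to Pan, Niu, and Zhang (2023). So are the observations that the α-structure is a special case of the β-structure and that the cubical latent space is what excludes rotations. Their proofs are deferred to a supplement that was not available to us. We therefore cannot compare the arguments line by line, and individual steps may overlap. We know of no other published proof of Thm. 2.

**Connection to Chebyshev Nets** For $K=2$, Eq. (3) is the classical condition for the coordinate curves to form a Chebyshev net (see Papadopoulos 2016 for the history of these nets). Recovering such a net from two of its curves is a Goursat problem for a hyperbolic system. Bobenko, Matthes, and Suris (2002) treat Goursat problems in any number of variables. Their Cor. 1 presents the standard uniqueness argument, based on the multivariable Gronwall inequality in their Lemma 4.

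That theory suggests the classical route to Thm. 2. One matches the edges at a vertex and reparametrizes so that the decoders agree along them. One then subtracts two solutions of a nonlinear system and controls the differences of positions and first derivatives, using Lipschitz bounds on the Christoffel symbols.

Our simplification is that Eq. (5) already bounds the off-diagonal entries in terms of themselves. This removes the reparametrization, the subtraction and the Lipschitz estimates. Bounded Christoffel symbols suffice, which is why $\mathrm C^2$ decoders are covered.

The two supporting devices are standard. Eq. (7) is a Gronwall argument using the exponential weight of Bielecki (1956). The invariance of $\dim V_z$ is the invariance of depth on a manifold with corners (see Joyce 2015).

**Connection to Other Identifiability Results** Differentiating $g=f\circ h$ twice is also the starting point of Lachapelle et al. (2023) for additive decoders. They conclude from a linear independence assumption on first and second derivatives, whereas we use the boundary of the cube. Buchholz, Besserve, and Schölkopf (2022) use uniqueness for differential equations on a cube to prove a local form of identifiability for orthogonal Jacobians. Simon, Frossard, and De Vleeschouwer (2026) combine a cubical domain with orthogonality, analyticity and a further condition on the frames. Thm. 2 assumes neither orthogonality nor analyticity.

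## 5 Examples

We first illustrate the scope of Thm. 2. On $[0,1]^2$, let
$$f(z)=\big(\cos(z^1+z^2),\ \sin(z^1+z^2),\ z^2\big).$$
The vector $\partial_1\partial_2f$ is nonzero and orthogonal to both $\partial_1f$ and $\partial_2f$, while $\langle\partial_1f,\partial_2f\rangle=1$. So $f$ has the β-structure, although it has neither the α-structure nor an orthogonal Jacobian.

We next show that any proof must use the closedness of the cube. On the open square $(0,1)^2$, let $f(z)=(\cot\pi z^1,\cot\pi z^2)$ and $g=R\circ f$, where $R$ is the rotation by $45^\circ$. Both maps are diffeomorphisms onto $\mathbb R^2$ with vanishing mixed derivatives, so both satisfy Eq. (3). However, each coordinate of $f^{-1}\circ g$ depends on both variables, so identifiability fails.

## 6 Conclusion

We have given one elementary proof of α- and β-identifiability. The cube makes each off-diagonal entry of the transition Jacobian vanish on a facet, and the β-structure propagates this vanishing to the whole latent space. The argument holds for $\mathrm C^2$ decoders in every dimension and for every connection with bounded Christoffel symbols.

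## Supplementary: Regularity of the Transition Map

Let $f,g$ be decoders with $f(\mathcal Z)=g(\mathcal Z)$. Both are continuous and injective on the compact set $\mathcal Z$, so $h=f^{-1}\circ g$ is a homeomorphism of $\mathcal Z$.

Fix $z\in\mathcal Z$ and put $L=J_f(h(z))^\top$. The map $L\circ f$ has the invertible derivative $J_f^\top J_f$ at $h(z)$, so it has a $\mathrm C^2$ local inverse $\psi$ by the inverse function theorem. Near $z$ in $\mathcal Z$ we have $h=\psi\circ L\circ g$, and the right side is $\mathrm C^2$ on a neighbourhood of $z$ in $\mathbb R^K$. The same argument applies to $h^{-1}$.

We may therefore differentiate $g=f\circ h$ and $h^{-1}\circ h=\mathrm{id}$ twice in the interior of $\mathcal Z$, and the resulting identities extend to $\mathcal Z$ by continuity. In particular, $J_h$ is invertible everywhere and $J_g=J_f(h)J_h$, so $f$ and $g$ define the same tangent spaces. ∎
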